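# An Elementary Invariance Proof for Uncertainty Estimator Backup Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup control barrier functions with uncertainty estimators protect input-constrained systems against unknown disturbances. Their guarantee, due to van Wijk et al., states that a locally Lipschitz controller satisfying a continuum of robust barrier inequalities throughout the safe set renders a tightened, time-varying subset forward invariant. The original proof passes through the control barrier function theorem, and hence through Nagumo's theorem. We give a direct proof from the chain rule and the fact that a positive function cannot reach its first zero with positive slope. The hypotheses are the original ones: continuously differentiable data, a nonzero barrier gradient on the boundary of the safe set, and differentiable tightening terms that dominate the prediction error. As is customary, the state space is open and the class-$\mathcal K_\infty$ gains are extended to negative arguments.

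## I. Introduction

A safety filter is only as reliable as the invariance theorem behind it. *Control barrier functions (CBFs)* [1] express invariance as an inequality on the input, and *backup CBFs* [2] accommodate input bounds by imposing such inequalities along a predicted trajectory. Disturbances can be handled by tightening the constraints for the worst case [3]. Van Wijk et al. [4] reduce this tightening by feeding a disturbance estimate into the prediction. Their main theorem [4, Thm. 3] asserts the invariance of a moving set defined by infinitely many constraints.

There are two established routes to results of this kind. The first examines the boundary of the set. The proof in [4] is brief because it delegates invariance to the CBF theorem of [1], which rests on Nagumo's theorem [5]. As quoted in [4], the CBF theorem concerns one time-invariant constraint with nonzero gradient on its boundary. The tightened constraints need not have this form, and their gradients may vanish (Case Study 2). Cohen et al. [6] give a detailed boundary proof for infinitely many time-invariant constraints, using a partition of unity, estimates uniform in the constraint index, and convergence of perturbed flows. They require a common ascent direction for the active constraints, which [4] does not assume.

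The second route is scalar comparison, developed for barrier functions by Konda et al. [7]. Daş et al. [8] invoke it for a parametric analogue of [4, Thm. 3], and Uzun and Daş [9, Lemma 1] prove a variant for use with backup CBFs. Comparison needs no gradient condition, but it needs the barrier inequality just outside the set. In [4], the inequalities hold only on the safe set, whose boundary the tightened set may touch. Comparison alone therefore does not suffice (Case Study 1).

In this work, we prove [4, Thm. 3] by applying one elementary lemma twice. While the state is safe, each constraint is preserved separately. To show that the state stays safe, we need only the constraint at backup time zero, in which the prediction is the identity and the estimator cancels. We test that constraint on an explicit translate of the trajectory. The argument uses no tangent cones, invariance theorem, auxiliary differential equation, or uniformity over the backup horizon. Beyond calculus, it uses only the differentiability of flows, which is already needed to state the theorem.

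The individual devices are classical. First-zero arguments with exponential perturbations are standard for differential inequalities [10]. Inward perturbation appears in [11, Sec. 4.2.1] and [6], and the Lipschitz comparison of a trajectory with a nearby point of the set goes back to Bony [12] (see also [13]). Our contribution is the reduction to a single boundary constraint and the short, complete proof that results.

Section II sets out the notation and the scalar lemma, and Section III contains the proof. Section IV tests the hypotheses on scalar examples, and Section V concludes.

## II. Preliminaries

### A. Control Barrier Functions

We work with the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m,$$

where $\mathcal X$ is open and $f,g$ are $C^1$. Norms are Euclidean and gradients are row vectors. The safe set is

$$\mathcal C_{\rm S}\triangleq\{x\in\mathcal X:h(x)\ge0\},$$

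where $h$ is $C^1$ and $\nabla h\ne0$ on the boundary $\partial\mathcal C_{\rm S}$ in $\mathcal X$. A family $\mathcal C(t)$ is *forward invariant* if every closed-loop solution with $x(t_0)\in\mathcal C(t_0)$ satisfies $x(t)\in\mathcal C(t)$ for all $t\ge t_0$ in its interval of existence.

Barrier conditions have the form $\dot h\ge-\alpha(h)$. We call $\alpha:\mathbb R\to\mathbb R$ a *gain* if $\alpha(s)\le0$ for all $s\le0$. Every extended class-$\mathcal K_\infty$ function is a gain.

The following observation takes the place of the CBF theorem.

**Lemma 1.** *Let $w:[a,b]\to\mathbb R$ be continuous with $w(a)>0$. If $\dot w$ exists and is positive at every zero of $w$, then $w>0$ on $[a,b]$.*

*Proof:* Otherwise $w$ has a first zero $t>a$. Since $w>0$ on $[a,t)$, the left difference quotients at $t$ are negative. Hence $\dot w(t)\le0$, a contradiction. ∎

### B. Backup Control Barrier Functions

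Fix a horizon $T>0$, a backup set $\mathcal C_{\rm B}\triangleq\{x\in\mathcal X:h_{\rm b}(x)\ge0\}\subseteq\mathcal C_{\rm S}$, and a backup controller $k_{\rm b}:\mathcal X\to\mathcal U$, where $h_{\rm b}$ and $k_{\rm b}$ are $C^1$. Write $f_{\rm cl}\triangleq f+gk_{\rm b}$. The backup method [2] accepts a state if its trajectory under $k_{\rm b}$ stays in $\mathcal C_{\rm S}$ for time $T$ and ends in $\mathcal C_{\rm B}$.

## III. Main Results

The setting of this section is that of [4]. The plant is

$$\dot x=f(x)+g(x)u+d(t),\tag{1}$$

with an unknown $C^1$ disturbance $d$.

**Assumption 1.** Constants $\delta_d,\delta_v>0$ are available with $\|d(t)\|\le\delta_d$ and $\|\dot d(t)\|\le\delta_v$ for $t\ge0$.

### A. Uncertainty Estimators

An estimate of $d$ is generated by

$$\hat d=q(t,x,\xi),\qquad \dot\xi=p(t,x,u,\xi),$$

where $p,q$ are $C^1$. Its error $e\triangleq d-\hat d$ obeys a known bound $\|e(t)\|\le\bar e(t)$. Below, $\hat d(t)$ and $e(t)$ denote the signals produced along the closed-loop solution under consideration. Both are $C^1$.

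**Example 1** *(Disturbance observer [14], [4]).* Let $\Lambda$ be diagonal and positive definite, and set

$$\hat d=\Lambda(x-\xi),\qquad\dot\xi=f(x)+g(x)u+\hat d,\qquad\xi(0)=x(0).$$

Then $\dot{\hat d}=\Lambda e$. A bound $\bar e$ is derived in the Appendix.

### B. Safety Conditions

**Assumption 2.** Under $u=k_{\rm b}(x)$, the set $\mathcal C_{\rm B}$ is forward invariant for (1) for every disturbance bounded in norm by $\delta_d$.

At global time $t$, the true and estimated backup flows from $x$ solve

$$\partial_\tau\phi_\tau=f_{\rm cl}(\phi_\tau)+d(t+\tau),\qquad
\partial_\tau\hat\phi_\tau=f_{\rm cl}(\hat\phi_\tau)+\hat d(t),\qquad
\phi_0=\hat\phi_0=x.$$

As is implicit in [4], both are taken to exist for $\tau\in[0,T]$. The solution of a differential equation with $C^1$ right-hand side is jointly $C^1$ in its initial state and parameters, on an open domain [15, Ch. V, Thm. 3.1]. Thus $\hat\phi_\tau=\hat\phi_\tau(x,\hat d)$ has continuous sensitivities

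$$\Phi_\tau\triangleq\frac{\partial\hat\phi_\tau}{\partial x},\qquad
\Theta_\tau\triangleq\frac{\partial\hat\phi_\tau}{\partial\hat d},\qquad
\text{with }\Phi_0=I,\quad\Theta_0=0.\tag{2}$$

Given tightening terms $\epsilon_\tau(t)$ and $\epsilon_{\rm b}(t)$, define

$$\begin{aligned}
\mathcal C_{\rm D}(t)&\triangleq\{x\in\mathcal X: h(\phi_\tau)\ge0\ \ \forall\tau\in[0,T],\ \ h_{\rm b}(\phi_T)\ge0\},\\
\widehat{\mathcal C}_{\rm D}(t)&\triangleq\{x\in\mathcal X: h(\hat\phi_\tau)\ge\epsilon_\tau\ \ \forall\tau\in[0,T],\ \ h_{\rm b}(\hat\phi_T)\ge\epsilon_{\rm b}\}.
\end{aligned}$$

The next assumption collects the requirements that [4] places on the tightening.

**Assumption 3.** The functions $h,h_{\rm b}$ have Lipschitz constants $\mathcal L_h,\mathcal L_{h_{\rm b}}$. The terms $\epsilon_\tau,\epsilon_{\rm b}$ are differentiable in $t$. There is a function $\delta_{\max}\ge0$ such that, for all $\tau\in[0,T]$, $t\ge0$ and $x\in\mathcal C_{\rm S}$,

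$$\|\phi_\tau-\hat\phi_\tau\|\le\delta_{\max}(\tau,t),\qquad
\epsilon_\tau\ge\mathcal L_h\delta_{\max}(\tau,t),\qquad
\epsilon_{\rm b}\ge\mathcal L_{h_{\rm b}}\delta_{\max}(T,t).$$

Any such $\delta_{\max}$ is allowed, and the Appendix gives an explicit choice. The next two statements follow the arguments of [3], [4]. We include their proofs to keep the paper self-contained.

**Lemma 2.** *Under Assumption 3, $\widehat{\mathcal C}_{\rm D}(t)\subseteq\mathcal C_{\rm D}(t)\subseteq\mathcal C_{\rm S}$ for all $t\ge0$.*

*Proof:* Both sets lie in $\mathcal C_{\rm S}$ by their constraints at $\tau=0$, since $\epsilon_0\ge0$. For $x\in\widehat{\mathcal C}_{\rm D}(t)$, Assumption 3 then gives

$$h(\phi_\tau)\ge h(\hat\phi_\tau)-\mathcal L_h\delta_{\max}(\tau,t)\ge h(\hat\phi_\tau)-\epsilon_\tau\ge0,$$

and likewise $h_{\rm b}(\phi_T)\ge0$. ∎

**Theorem 1** ([4, Thm. 2]). *Under Assumptions 1–3, a solution $z$ of (1) with $u=k_{\rm b}(z)$ and $z(t)\in\widehat{\mathcal C}_{\rm D}(t)$ satisfies $z(s)\in\mathcal C_{\rm D}(s)$ for all $s\ge t$.*

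*Proof:* By Lemma 2, $z$ lies in $\mathcal C_{\rm S}$ on $[t,t+T]$ and $z(t+T)\in\mathcal C_{\rm B}$. By Assumption 2, it stays in $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$ thereafter. The true backup flow from $z(s)$ at time $s$ is $\tau\mapsto z(s+\tau)$, so it meets the conditions defining $\mathcal C_{\rm D}(s)$. ∎

### C. Robust Safety-Critical Control

We turn to the main theorem.

**Theorem 2** ([4, Thm. 3]). *Let Assumption 3 hold, and let $\alpha,\alpha_{\rm b}$ be gains. Let $k:\mathcal X\to\mathcal U$ be locally Lipschitz. Suppose that, for all $\tau\in[0,T]$, $t\ge0$ and $x\in\mathcal C_{\rm S}$,*

$$\nabla h(\hat\phi_\tau)\Phi_\tau\big(f(x)+g(x)k(x)+\hat d\big)\ge-\alpha\big(h(\hat\phi_\tau)-\epsilon_\tau\big)+\dot\epsilon_\tau+\rho,\tag{3a}$$

$$\nabla h_{\rm b}(\hat\phi_T)\Phi_T\big(f(x)+g(x)k(x)+\hat d\big)\ge-\alpha_{\rm b}\big(h_{\rm b}(\hat\phi_T)-\epsilon_{\rm b}\big)+\dot\epsilon_{\rm b}+\rho_{\rm b},\tag{3b}$$

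*with robustness terms satisfying*

$$\rho\ge-\nabla h(\hat\phi_\tau)\big(\Phi_\tau e+\Theta_\tau\dot{\hat d}\big),\qquad
\rho_{\rm b}\ge-\nabla h_{\rm b}(\hat\phi_T)\big(\Phi_Te+\Theta_T\dot{\hat d}\big).\tag{4}$$

*Then $u=k(x)$ renders $\widehat{\mathcal C}_{\rm D}(t)$ forward invariant for (1), and $\widehat{\mathcal C}_{\rm D}(t)\subseteq\mathcal C_{\rm D}(t)\subseteq\mathcal C_{\rm S}$.*

*Proof:* The inclusions are Lemma 2. Put $F(t,x)\triangleq f(x)+g(x)k(x)+d(t)$. Since $\hat d+e=d$, inequalities (3a) and (4) give

$$\nabla h(\hat\phi_\tau)\big(\Phi_\tau F(t,x)+\Theta_\tau\dot{\hat d}\big)-\dot\epsilon_\tau\ \ge\ -\alpha\big(h(\hat\phi_\tau)-\epsilon_\tau\big),\qquad x\in\mathcal C_{\rm S}.\tag{5}$$

Let $x(\cdot)$ be a closed-loop solution with $x(t_0)\in\widehat{\mathcal C}_{\rm D}(t_0)$.

*Step 1: If $x(t)\in\mathcal C_{\rm S}$ on $[t_0,t_1]$, then $x(t)\in\widehat{\mathcal C}_{\rm D}(t)$ on $[t_0,t_1]$.*

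Fix $\tau$ and consider the margin

$$b(t)\triangleq h\big(\hat\phi_\tau(x(t),\hat d(t))\big)-\epsilon_\tau(t).$$

By the chain rule, (5) says that $\dot b\ge-\alpha(b)$. Hence $\dot b\ge0$ wherever $b\le0$. For each $\eta>0$, the function $b+\eta\,{\rm e}^{t}$ is therefore positive at $t_0$ and has positive derivative at its zeros. By Lemma 1 it stays positive, and letting $\eta\to0$ gives $b\ge0$. The same argument, starting from (3b), applies to the terminal margin $h_{\rm b}(\hat\phi_T)-\epsilon_{\rm b}$.

*Step 2: The solution does not leave $\mathcal C_{\rm S}$.*

Suppose that it does, and let $t_1\triangleq\inf\{t\ge t_0:h(x(t))<0\}$. Then $x(t)\in\mathcal C_{\rm S}$ on $[t_0,t_1]$ and $x(t_1)\in\partial\mathcal C_{\rm S}$. Step 1 gives $h(x(t_1))\ge\epsilon_0(t_1)$.

Let $v$ be the unit vector along $\nabla h(x(t_1))^\top\neq0$. Choose an open ball $B\subseteq\mathcal X$ about $x(t_1)$ on which $2\nabla h\,v>\|\nabla h\|$ and $f+gk$ has a Lipschitz constant $L>0$. Choose $t_2>t_1$ with $x([t_1,t_2])\subset B$. For all small $\eta>0$, the translate

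$$y(t)\triangleq x(t)+s(t)v,\qquad s(t)\triangleq\eta\,{\rm e}^{2Lt},$$

also lies in $B$ on $[t_1,t_2]$. Set $w(t)\triangleq h(y(t))-\epsilon_0(t)$. Since $h$ strictly increases along $v$ in $B$, we have $w(t_1)>0$.

At a zero of $w$, we have $h(y)=\epsilon_0\ge0$, so $y\in\mathcal C_{\rm S}$. By (2), inequality (5) at the state $y$ with $\tau=0$ gives $\nabla h(y)F(t,y)\ge\dot\epsilon_0$. Consequently,

$$\begin{aligned}
\dot w&=\nabla h(y)\big(F(t,x)+2Ls\,v\big)-\dot\epsilon_0\\
&\ge\nabla h(y)\big(F(t,x)-F(t,y)+2Ls\,v\big)\\
&\ge Ls\,\big(2\nabla h(y)v-\|\nabla h(y)\|\big)>0,
\end{aligned}$$

where we used $\|F(t,x)-F(t,y)\|\le Ls$. Lemma 1 yields $h(y)>\epsilon_0\ge0$ on $[t_1,t_2]$. Letting $\eta\to0$ gives $h(x(t))\ge0$ there, contrary to the definition of $t_1$.

Thus the solution stays in $\mathcal C_{\rm S}$, and by Step 1 it stays in $\widehat{\mathcal C}_{\rm D}(t)$. ∎

**Corollary 1** ([4, Cor. 1]). *For the observer of Example 1 with $\|e\|\le\bar e$, condition (4) holds with*

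$$\rho=\bar e\,\big\|\nabla h(\hat\phi_\tau)(\Phi_\tau+\Theta_\tau\Lambda)\big\|,\qquad
\rho_{\rm b}=\bar e\,\big\|\nabla h_{\rm b}(\hat\phi_T)(\Phi_T+\Theta_T\Lambda)\big\|.$$

*Proof:* Insert $\dot{\hat d}=\Lambda e$ in (4) and apply the Cauchy–Schwarz inequality. ∎

*Remark 1.* In [4], class-$\mathcal K_\infty$ functions are defined on $[0,\infty)$. However, (3) evaluates $\alpha$ or $\alpha_{\rm b}$ at a negative number whenever $x\in\mathcal C_{\rm S}\setminus\widehat{\mathcal C}_{\rm D}(t)$, so the statement presupposes an extension. Theorem 2 allows every nonpositive extension, including the usual strictly increasing ones and extension by zero. Omitting the constraints with negative arguments instead would make the statement false, as Case Study 2 shows.

*Remark 2.* The proof needs no continuity of $\epsilon_\tau$ in $\tau$ and no condition on the gradients of the predicted margins. It also applies to a continuous controller $k(t,x)$ that is locally Lipschitz in $x$, locally uniformly in $t$: take $L$ to be a Lipschitz constant of $F(t,\cdot)$ on $B$ for $t$ near $t_1$. As in [4], the theorem does not assert that (3) is feasible.

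## IV. Examples

Two scalar examples show why neither route in Section I gives the theorem directly. Take

$$\dot x=u+d,\quad \mathcal X=\mathbb R,\quad \mathcal U=[-1,1],\quad k_{\rm b}\equiv1,\quad T=1,\quad \delta_d=\delta_v=\tfrac12,$$

with $d\equiv\hat d\equiv0$. Both backup flows equal $x+\tau$, so we may set $\delta_{\max}=\rho=\rho_{\rm b}=0$. Define

$$\psi(x)\triangleq\tanh^3x,\qquad \gamma(s)\triangleq3\operatorname{sgn}(s)|s|^{2/3},$$

and note that $0\le\psi'\le3|\psi|^{2/3}$.

**Case Study 1** *(Comparison alone is insufficient).* Let $\epsilon_\tau=\epsilon_{\rm b}=0$ and $\alpha=\alpha_{\rm b}=\gamma$. Consider the following two choices, the first adapted from [7, Example 4].

- Take $h=h_{\rm b}=\psi$ and $k\equiv-1$. Then $x(t)=-t$ is a solution.
- Take $h(x)=h_{\rm b}(x)=x$ and $k(x)=-\min\{1,3|x|^{2/3}\}$. Then $x(t)=-t^3$ is a solution for small $t\ge0$.

In both cases, (3) holds throughout $\mathcal C_{\rm S}=\widehat{\mathcal C}_{\rm D}=[0,\infty)$, yet the solution leaves this set. The first choice violates only the condition $\nabla h\ne0$ on $\partial\mathcal C_{\rm S}$, and the second only the Lipschitz condition on $k$. Every proof must therefore use both conditions. Scalar comparison uses neither, and in our proof they enter only in Step 2.

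**Case Study 2** *(The tightened boundary can be degenerate).* Let

$$h(x)=x,\qquad h_{\rm b}(x)=\psi(x-2)+\tfrac18,\qquad \epsilon_\tau=0,\qquad \epsilon_{\rm b}=\tfrac18,\qquad \alpha(s)=s.$$

Assumptions 1–3 hold, and both $h$ and $h_{\rm b}$ have nonzero derivative at their zeros. The terminal margin is $\psi(x-1)$. Hence $\widehat{\mathcal C}_{\rm D}=[1,\infty)$, and the only active constraint at $x=1$ has zero gradient.

With $k\equiv1$ and $\alpha_{\rm b}(s)=s$, condition (3) holds on $\mathcal C_{\rm S}$, because $\psi'\ge-\psi$ on $[-1,\infty)$. Theorem 2 thus applies, although the margins satisfy neither the gradient condition of the CBF theorem nor [6, Assumption 1].

With $k(x)=-\tanh x$ and $\alpha_{\rm b}=\gamma$, condition (3a) holds on $\mathcal C_{\rm S}$, and (3b) holds wherever the terminal margin is nonnegative. Nevertheless, the solution from $x=1$ leaves $\widehat{\mathcal C}_{\rm D}$ immediately. The inequalities at negative margins, used in Step 1, cannot be discarded.

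## V. Conclusion

We proved the invariance theorem for uncertainty estimator backup CBFs by two applications of a first-zero lemma. Inside the safe set, the constraints decouple into scalar inequalities. At its boundary, only the constraint at backup time zero is needed. There, the nonzero gradient of $h$ and the Lipschitz continuity of the controller allow an explicit translate of the trajectory to replace Nagumo's theorem.

## Appendix

### A. Explicit Error Bounds

Theorem 2 does not depend on particular formulas for $\bar e$ and $\delta_{\max}$. For completeness, we derive the formulas of [4] from Lemma 1.

Let $r$ be a differentiable vector function with $\|r(0)\|\le r_0$ and $r^\top\dot r\le c\|r\|^2+\beta\|r\|$, where $c\in\mathbb R$ and $\beta\ge0$ is continuous. Then

$$\|r(s)\|\le R(s)\triangleq{\rm e}^{cs}r_0+\int_0^s{\rm e}^{c(s-\sigma)}\beta(\sigma)\,d\sigma.\tag{6}$$

Indeed, $w\triangleq R+\eta\,{\rm e}^{(c+1)s}-\|r\|$ is positive at $s=0$ for each $\eta>0$. At a zero of $w$, we have $r\ne0$ and $\dot w\ge cw+\eta\,{\rm e}^{(c+1)s}>0$. Apply Lemma 1 and let $\eta\to0$.

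Now let Assumption 1 hold. In Example 1, $\dot e=\dot d-\Lambda e$ and $\|e(0)\|\le\delta_d$. If $\lambda$ is the least eigenvalue of $\Lambda$, then (6) with $c=-\lambda$ and $\beta=\delta_v$ gives

$$\bar e(t)={\rm e}^{-\lambda t}\delta_d+\frac{\delta_v}{\lambda}\big(1-{\rm e}^{-\lambda t}\big).$$

For the flow bound, suppose that

$$(x-y)^\top\big(f_{\rm cl}(x)-f_{\rm cl}(y)\big)\le c\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X.$$

This holds if $c$ is a Lipschitz constant of $f_{\rm cl}$. By integration along a segment, it also holds if $\mathcal X$ is convex and $c$ bounds the Euclidean logarithmic norm of $\partial f_{\rm cl}/\partial x$. Since $\|d(t+\tau)-\hat d(t)\|\le\delta_v\tau+\bar e(t)$, we may apply (6) to $r(\tau)=\phi_\tau-\hat\phi_\tau$ with $r_0=0$ and $\beta(\tau)=\delta_v\tau+\bar e(t)$. For $c\ne0$, this gives

$$\delta_{\max}(\tau,t)=\Big(\frac{\delta_v}{c^2}+\frac{\bar e(t)}{c}\Big)\big({\rm e}^{c\tau}-1\big)-\frac{\delta_v}{c}\,\tau.$$

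For $c=0$, it gives $\delta_{\max}(\tau,t)=\delta_v\tau^2/2+\bar e(t)\tau$.
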